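\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\def\<{\langle}
\def\>{\rangle}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\LL{\mathbb{L}}
\def\M{\mathcal{M}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\hd}[1]{\vspace{3mm}\noindent\textbf{#1}}
\newcommand{\st}[1]{\vspace{2mm}\noindent\textsc{#1}}

\title{Quadratic regression for stochastic processes:\\ Jordan algebras or visible jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be independent real processes with a countable index set. Assume that they have exponential moments, and that a small exponential tilt increases the variances of linear statistics by at most a bounded factor. Suppose that $\E(X|X+Y)=a(X+Y)$ with $0<a<1$, and that the conditional variances given $X+Y$ are limits, in every $L^q$, of quadratic polynomials in $X+Y$. We prove that the pair splits into independent blocks of two kinds. A block of the first kind is Wishart, either on a simple Euclidean Jordan algebra or on infinite real, complex or quaternionic matrices. A block of the second kind belongs to one of four explicit families of L\'evy or compound type, and all its jumps can be read off from $X+Y$.
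\end{abstract}

\section{Introduction}
Let $X$ and $Y$ be independent L\'evy processes on $[0,1]$, with exponential moments and with exponents $a\kappa$ and $(1-a)\kappa$. Put $S=X+Y$, write $[x]$ for the quadratic variation of a path $x$, and consider the two quadratic functionals
$$q_1(x)=[x],\qquad q_2(x)=x_1^2-[x].$$
Given $S$, each jump is attributed to $X$ independently with probability $a$. One obtains
\begin{equation}\label{levy}
\E(X|S)=aS,\qquad \E(q_1(X)|S)=a\,q_1(S),\qquad \E(q_2(X)|S)=a^2q_2(S).
\end{equation}
Letac and Weso{\l}owski (2011) considered irreducible random vectors of $\R^n$ with exponential moments and linear regression. They proved that if the space of quadratic forms splits into eigenspaces of the regression, at least two in number, then $\R^n$ is a Jordan algebra and $X$ and $Y$ are Wishart. In (\ref{levy}) the L\'evy measure is practically arbitrary, so their conclusion cannot carry over to processes.

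Here is a second example. Let $Z_{ik}$ be independent standard normal variables and put
$$X_{ij}=\sum_{k=1}^N Z_{ik}Z_{jk},\qquad Y_{ij}=\sum_{k=N+1}^{N+N'}Z_{ik}Z_{jk}\qquad (i,j\geq 1).$$
This pair also has linear and quadratic regression. But now $S$ determines the vectors $(Z_{ik})_{i\geq1}$ only up to a rotation in the index $k$, so the summands cannot be recovered from the sum.

The purpose of this paper is to show that these are the only two mechanisms. The hypotheses are linear regression, conditional variances that are $L^q$ limits of quadratic polynomials, exponential moments, and a bound on tilted variances. This bound is automatic in finite dimension and holds in both examples. No homogeneity, irreducibility or splitting of the quadratic forms is assumed, and the countable index set carries no structure. The conclusion is that the pair is made of independent blocks. In each block, either there is a Jordan algebra and the laws are Wishart, or the laws are of L\'evy or compound type and the sum determines all the jumps.

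Section 3 states the theorem and reduces it to three statements about a bounded operator $G$. Section 4 contains examples and consequences. The three statements are proved in Sections 5, 6 and 7.

\section{Some history of the problem}
\textsc{One variable.} Laha and Lukacs (1960) found the real variables with linear regression and quadratic conditional variance given the sum. They are the six types that Morris (1982) obtained as the natural exponential families with quadratic variance function. Weso{\l}owski (1993) characterized the corresponding L\'evy processes by conditioning on past and future. Lytvynov (2003) studied the corresponding white noises through their orthogonal polynomials.

\st{Finitely many variables.} Letac (1989) raised the problem of describing the quadratic variance functions on $\R^n$. Casalis (1991) showed that the homogeneous ones belong to Wishart families. Casalis (1996) listed the \emph{simple} ones, whose quadratic part is a multiple of $m\otimes m$; see Sakamoto (2026) for their geometry. The quadratic regressions of Wishart laws are in Letac and Massam (1998), and the converse of Letac and Weso{\l}owski (2011) rests on the first theorem of Casalis. Catrina, Derdzinski and Stan (2026) reach Jordan algebras from a condition on orthogonal polynomials, again in finite dimension.

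The passage from regression to variance function requires that $a$ not be an eigenvalue of the quadratic regression. This is automatic in finite dimension and false in (\ref{levy}). The proof below therefore does not go through a classification of variance functions.

\st{Jordan algebras.} The reference for finite dimension is Faraut and Kor\'anyi (1994), written F.-K. We shall use the theorem of Gindikin (F.-K., Th.~VII.3.1). On a simple Euclidean Jordan algebra with rank $r$ and Peirce constant $d$, and for $p>0$, the function $\det(1-\theta)^{-p}$ is the Laplace transform of a probability if and only if
\begin{equation}\label{gin}
p\in\{\tfrac d2,\,d,\ldots,\tfrac d2(r-1)\}\cup(\tfrac d2(r-1),\infty).
\end{equation}
Jordan algebras on a Hilbert space with continuous product are treated by Nomura (1994) and Chu (2017). Here the continuity of the product has to be proved, and it will come from (\ref{gin}).

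\st{Borrowed ideas.} The equation $F=0$ of Section 5 is the one that Hildebrand (2013) showed, in finite dimension, to lead to a Jordan algebra. The first step of Section 6 is his integrability argument. Theorem 5.1 was suggested by the vanishing of second prolongations of linear Lie algebras (Kobayashi and Nagano (1965)). Its proof uses the argument by which the centre of a form of higher degree is shown to be commutative (Harrison (1975)). The expansions over partitions in Section 7 are in the spirit of the diagonal measures of Rota and Wallstrom (1997).

\section{Main result}
Let $T$ be finite or countable. Let $X$ and $Y$ be independent non constant random elements of $\R^T$, and let $S=X+Y$. Denote by $E$ the space of linear forms on $\R^T$ that involve finitely many coordinates. A random variable is a \emph{quadratic statistic} of $S$ if some sequence of polynomials of degree $\leq2$ in the coordinates of $S$ converges to it in $L^q$ for all $q<\infty$. The hypotheses are the following.
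\begin{itemize}
\item[(A0)] For each $u\in E$ the variables $u(X)$ and $u(Y)$ have finite Laplace transforms near $0$, and there exist $\varepsilon,C>0$ such that
$$\E\big[(v(X)-\E v(X))^2e^{\varepsilon|u(X)|}\big]\leq C\Var v(X)\quad\text{for all }v\in E.$$
\item[(A1)] For some $0<a<1$, $\E(X|S)-aS$ is constant.
\item[(A2)] For each $u\in E$, $\Var(u(X)|S)$ is a quadratic statistic of $S$.
\end{itemize}

We centre $X$ and $Y$. By (A1) their Laplace transforms satisfy $L_Y=L_X^\lambda$, where $\lambda=(1-a)/a$. Their cumulants are thus proportional. It follows that for even $q$ the $L^q$ norms of $u(X)$, $u(Y)$ and $u(S)$ are equivalent, uniformly in $u\in E$.

Let $H$ be the Hilbert space obtained from $E$ with the scalar product $\<u,v\>=\E u(X)v(X)$. Then $h(X)$ and $h(Y)$ make sense for all $h\in H$. A closed subspace $H'$ is a \emph{block} if the families $(h(X))_{h\in H'}$ and $(h(X))_{h\perp H'}$ are independent. The pair is \emph{irreducible} if $\{0\}$ and $H$ are the only blocks. We say that a block is of one of the types below if, for some total sequence $(h_i)$ in it, the pair $\big((h_i(X))_i,(h_i(Y))_i\big)$ has that law up to additive constants.

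\vspace{2mm}\noindent The \emph{Wishart pairs} are the following.
\begin{itemize}
\item[(W1)] $X$ and $Y$ are Wishart on a simple Euclidean Jordan algebra of rank $\geq2$, with the same scale and with shapes $p$ and $p'$.
\item[(W2)] $X_{ij}=\sum_{k=1}^NZ_{ik}\overline{Z}_{jk}$ and $Y_{ij}=\sum_{k=N+1}^{N+N'}Z_{ik}\overline{Z}_{jk}$ for $i,j\geq1$, where the $Z_{ik}$ are independent standard Gaussian variables in $\R$, $\mathbb C$ or $\mathbb H$.
\end{itemize}

\noindent The \emph{jump pairs} take values in a finite or countable power of $\R$, and have exponential moments. Each comes with jumps $\xi_i$, a quadratic variation $[u]$ and a number $c$.
\begin{itemize}
\item[(J1)] $X=\xi(a)$ and $Y=\xi(1)-\xi(a)$ for a L\'evy process $\xi$. The $\xi_i$ are its jumps on $[0,1]$, $[u]$ is the quadratic variation of $u(\xi)$ on $[0,1]$, and $c=0$.
\item[(J2)] $X=\xi_1+\cdots+\xi_N$ and $Y=\xi_{N+1}+\cdots+\xi_{N+N'}$ with iid $\xi_i$. Here $[u]=\sum u(\xi_i)^2$ and $c=-1/(N+N')$.
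\item[(J3)] $X=\xi(\gamma)$ and $Y=\xi(\gamma+\gamma')-\xi(\gamma)$, where the L\'evy process $\xi$ and the standard gamma variables $\gamma,\gamma'$ of shapes $p,p'$ are independent. The jumps and the quadratic variation are taken on $[0,\gamma+\gamma']$, and $c=1/(p+p')$.
\item[(J4)] $L_X=\varphi^{-p}$ and $L_Y=\varphi^{-p'}$ with $p,p'>0$, where
$$\varphi(\theta)=b\cos(\theta(y)+\alpha)-\int e^{\theta(x)}\nu(dx).$$
Here $y\neq0$, $|\alpha|<\pi/2$, $\nu$ is a finite measure and $\varphi(0)=1$. Expanding in powers of the integral gives $X=\xi_1+\cdots+\xi_N+\eta y$. The number $N$ is negative binomial ($N=0$ if $\nu=0$). Given $N$, the terms are independent, the $\xi_i$ have law proportional to $\nu$, and $\eta$ has Laplace transform $(\cos\alpha/\cos(t+\alpha))^{p+N}$. Write $Y$ in the same way with $N'$ and $\eta'$, and pool the jumps. Then $[u]=\sum u(\xi_i)^2+(p+p'+N+N')u(y)^2$ and $c=1/(p+p')$.
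\end{itemize}
In (W2) and (J2) the ratio $a$ is $N/(N+N')$. In (W1), (J3) and (J4) it is $p/(p+p')$.

\hd{Theorem 3.1} \emph{Under (A0), (A1) and (A2), the space $H$ is the orthogonal sum of finitely or countably many mutually independent blocks. Each of them is either}
\begin{enumerate}
\item \emph{a Wishart pair, or}
\item \emph{a jump pair in which every $[u]$ is a quadratic statistic of the sum.}
\end{enumerate}
\emph{In the second case the non zero jumps, unordered and counted with multiplicity, are almost surely a function of the sum. In the notation of that jump pair,}
\begin{equation}\label{cv}
\Var(u(X)|S)=\frac{a(1-a)}{1+c}\big([u]+c\,u(S)^2\big).
\end{equation}
\emph{Conversely, any finite or countable family of independent pairs of these two kinds, with the same $a$, satisfies (A1) and (A2).}

\vspace{3mm}
We need some more notation. By a \emph{small} $\theta$ we mean one close to $0$ in an arbitrary finite dimensional subspace of $E$. The subscript $\theta$ refers to the tilted probability $P_\theta$, whose density is proportional to $e^{\theta(S)}$. Define $V_\theta$ by
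$$\<V_\theta x,y\>=\Cov_\theta(x(X),y(X)).$$
By (A0) it is a bounded operator on $H$, analytic in $\theta$ for the operator norm, and $V_0=I$.

Let $H^{\odot2}$ be the Hilbert space of symmetric tensors, identified with the symmetric Hilbert--Schmidt operators. Write $x\odot y=\frac12(x\otimes y+y\otimes x)$. For $A\in H^{\odot2}$ the bilinear form $A(X,Y)$ is defined in $L^2$, with $\E A(X,Y)^2=\lambda\|A\|^2$. Put
$$\iota Q=Q-\E(Q|X)-\E(Q|Y)+\E Q.$$
If $Q$ is a polynomial in $S$ of degree $\le2$ with leading term $A(S,S)$, then $\iota Q=2A(X,Y)$. By continuity, every quadratic statistic $Q$ has a \emph{quadratic part} $A\in H^{\odot2}$, defined by the same equality. Finally let $D=X-aS$ and $\Gamma(x,y)=\E(x(D)y(D)|S)$.

\hd{Lemma 3.2} \emph{There is a bounded self-adjoint operator $G$ on $H^{\odot2}$ such that}
\begin{equation}\label{defG}
\iota\Gamma(x,y)=2G(x\odot y)(X,Y)\qquad(x,y\in H).
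\end{equation}
\emph{For small $\theta$ the tilted pair satisfies (A0)--(A2) with the same $G$, and $G$ commutes with $V_\theta\otimes V_\theta$. Moreover $G\neq a(1-a)I$.}

\hd{Proof.} By (A2), formula (\ref{defG}) defines $G$ on the finite symmetric tensors $B$ over $E$. Let $Q=A(S,S)+\ell(S)$ be a polynomial. Put $r=\kappa_4(A,B)+\kappa_3(\ell,B)$, where the $\kappa_j$ are the cumulant tensors of $X$. The covariances of $Q$ with $B(X,X)$, $B(Y,Y)$ and $B(X,Y)$ are respectively
$$r+2\<A,B\>,\qquad \lambda r+2\lambda^2\<A,B\>,\qquad 2\lambda\<A,B\>.$$
Since $D=(1-a)X-aY$, this gives
$$\Cov(Q,B(D,D))=(1-a)r,\qquad \Cov(Q,B(S,S))=r/a+2\<A,B\>/a^2.$$
Put $Q_B=a(1-a)B(S,S)-\E(B(D,D)|S)$. Then $\Cov(Q,Q_B)=2\lambda\<A,B\>$, and this extends to every quadratic statistic $Q$ with quadratic part $A$. The quadratic part of $Q_B$ is $KB$, where $K=a(1-a)I-G$. Hence
$$\Cov(Q_{B'},Q_B)=2\lambda\<KB',B\>.$$
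So $K$ is symmetric. Also $4\lambda\|KB\|^2=\E(\iota Q_B)^2\leq\Var Q_B=2\lambda\<KB,B\>$, so that $\|K\|\leq1/2$. Now (\ref{defG}) extends to $H$ by continuity in $L^1$.

A tilt preserves the independence of $X$ and $Y$ and the conditional law given $S$. By the inequality of Cauchy--Schwarz, a small tilt also preserves (A0) and convergence in all $L^q$. The same polynomials therefore approximate $\Gamma(u,v)$ under $P_\theta$, and $G$ is unchanged. So $G$ is also symmetric for the scalar product defined by $V_\theta\otimes V_\theta$, which means that the two operators commute.

Finally we have
\begin{equation}\label{mean}
\E_\theta\Gamma(u,v)=\E_\theta\, u(D)v(D)=a(1-a)\Cov_\theta(u(S),v(S)).
\end{equation}
Thus $\E_\theta Q_{u\otimes u}=a(1-a)(\E_\theta u(S))^2$, which depends on $\theta$ when $\|u\|\neq0$. So $Q_{u\otimes u}$ is not constant and $K\neq0$. \hfill$\square$

\hd{Lemma 3.3} \emph{Let $P$ be an orthogonal projection of $H$. Then $PH$ is a block if and only if $P$ commutes with $V_\theta$ for all small $\theta$. In that case the two parts of $Y$ are also independent, and $G(Px\odot(I-P)y)=0$. The pair obtained by applying $P\ne0$ to the coordinate forms satisfies (A0)--(A2), and its operator is the restriction of $G$.}

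\hd{Proof.} If $PH$ is a block, the density $e^{\theta(X)}$ factorizes, so $V_\theta$ commutes with $P$.

Conversely, let $x\in PH$ and $y\perp PH$. Omitting the argument $X$, we have
$$\E(xye^\theta)\,\E(e^\theta)=\E(xe^\theta)\,\E(ye^\theta)$$
for small $\theta$. This extends to $\theta\in iE$ by analytic continuation, and to $\theta\in iH$ by density. The function $\chi(h)=\E e^{ih(X)}$ does not vanish on the unit ball. Hence $\chi(x+y)=\chi(x)\chi(y)$ there.

Let $u\in E$, and add independent copies of $Pu(X)$ and $(I-P)u(X)$. Near $0$ the result has the characteristic function of $u(X)$, which is analytic. So it has exponential moments, and by Fubini's theorem so have both terms. The local factorization of $\chi$ now gives the independence of $PE$ and $(I-P)E$, hence of their closures. The same argument applies to $Y$, whose tilted covariance is $\lambda V_\theta$.

The two parts of $D$ are therefore conditionally independent given $S$, and the conditional law of each depends only on its own part of $S$. With (\ref{defG}), this gives the statements on $G$. For (A2), take the polynomials approximating $\Gamma(u,u)$ and condition them on the part of $(X,Y)$ in the block. For (A0), apply Jensen's inequality to the same conditional expectation, which sends $u(X)$ to $Pu(X)$. \hfill$\square$

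\hd{Proof of Theorem 3.1.} Choose a maximal commuting family of projections onto blocks. By Lemma 3.3 it is a complete Boolean algebra. Its atoms $P_1,P_2,\ldots$ are irreducible, by maximality. Let $P_0=I-\sum_{j\geq1}P_j$. The blocks $P_jH$, $j\geq0$, are mutually independent.

Let $v\in P_0H$. The measure $P\mapsto\|Pv\|^2$ has no atom. For $\delta>0$ we can thus write $v=\sum v_i$, with finitely many $v_i$ lying in orthogonal blocks and $\|v_i\|^2\leq\delta$. Then
$$\|G(v\otimes v)\|^2=\Big\|G\sum v_i\otimes v_i\Big\|^2\leq\delta\,\|G\|^2\|v\|^2.$$
So $G=0$ on this block.

On each block, therefore, either $G$ is scalar, or the block is irreducible and $G$ is not scalar. The direct part now follows from Theorems 7.1 and 6.1.

In the converse, (A1) holds because $L_Y=L_X^\lambda$. Conditional variances add over independent pairs, so it is enough to check (A2) for one pair. By uniqueness of Laplace transforms, $\Gamma(u,u)$ is the only square integrable function of $S$ whose tilted means are given by (\ref{mean}).

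For a jump pair a direct calculation gives
$$\E_\theta[u]=\Var_\theta u(S)-c\,(\E_\theta u(S))^2.$$
This yields (\ref{cv}) as soon as $[u]$ is a function of $S$.

For (W1) the variance function is quadratic. So $Q\mapsto\E_\theta Q(S)$ maps the polynomials of degree $\leq2$ into the polynomials of degree $\leq2$ in the mean. This map is injective: if $Q(S)=0$, then $\iota Q(S)=0$, so $Q$ is affine, hence zero. It is therefore onto, which gives (A2). For (W2), a finite corner stays in its Wishart family under every small tilt. The polynomial found for a corner containing $u$ thus has the required means. \hfill$\square$

\section{Comments}
\begin{enumerate}
\item If $\E(q(X)|S)=b\,q(S)$ for a quadratic form $q$, then $Gq=(b-a^2)q$. The hypothesis $k\geq2$ of Letac and Weso{\l}owski (2011) thus implies that $G$ is not scalar. Theorem 6.1 then gives their Wishart laws, up to translation.

\item In infinite dimension Theorem 6.1 leaves no continuous shape parameter. Under (A0)--(A2), an irreducible pair with two different quadratic regression coefficients consists of the matrices of sums of products of two finite Gaussian samples. In particular $a$ is rational.

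\item The jump pairs are abundant. In (\ref{levy}), take rational times and $u(X)=\int f\,dX$ with $f$ a step function. Then $[u]=\int f^2d[S]$ is a limit of weighted sums of squared increments, so the pair is of type (J1). A tilt multiplies the variance density by a bounded function, which gives (A0). Running the two processes at independent gamma speeds gives (J3). For (J2), take $\xi_i=(\zeta_i^k)_{k\geq1}$ with bounded iid $\zeta_i$; then $[u]$ is linear in $S$.

\item Let $T$ be finite. In a jump block $[u]$ has zero quadratic part, so it is affine in $S$ and the variance function is simple quadratic. On the other hand, the dimension count used for (W1) shows that every quadratic variance function gives (A2). As a by-product, every natural exponential family on $\R^n$ with quadratic variance function is an affine image of a product of families from the two lists of Casalis.

\item The inequality in (A0) serves to make $V_\theta$ bounded. We do not know whether it can be dropped, and the converse part of Theorem 3.1 does not assert it.
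\end{enumerate}

\section{The operator $G$ and the quartic form $F$}
Let $\overline E\subset H$ be the closure of $E$ for convergence of $u(X)$ in all $L^q$. For $x,y\in\overline E$ define $x\circ y\in H$ by $\<x\circ y,h\>=\frac12\kappa_3(x,y,h)$, and put
$$F(x,y,z,w)=\tfrac12\kappa_4(x,y,z,w)-\<x\circ y,z\circ w\>-\<x\circ z,y\circ w\>-\<x\circ w,y\circ z\>.$$
This form is totally symmetric, and continuous for the $L^4$ norm. For $h\in E$ we have
$$V_{th}=I+2t\,\LL(h)+\tfrac12t^2C(h)+\cdots$$
with bounded coefficients, where $\LL(h)x=h\circ x$ and $\<C(h)x,y\>=\kappa_4(h,h,x,y)$. Consequently, when three arguments of $F$ are in $E$, it is continuous in the fourth for the norm of $H$.

\hd{Theorem 5.1} \emph{Assume (A0)--(A2) and irreducibility. Then either $G$ is scalar or $F=0$.}

\hd{Proof.} Write $g(x,v;w,z)=\<G(x\odot v),w\odot z\>$. For $v,z\in H$ define a bounded self-adjoint operator $Z(v,z)=Z(z,v)$ by
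$$\<Z(v,z)x,w\>=g(x,v;w,z)+g(x,z;w,v)-g(x,w;v,z).$$
From the definition,
\begin{equation}\label{Zsym}
\<Z(v,z)x,w\>=\<Z(x,w)v,z\>,\qquad 2g(x,v;w,z)=\<Z(v,z)x,w\>+\<Z(v,w)x,z\>.
\end{equation}
Let $M=\log V_\theta$. By Lemma 3.2, $G$ commutes with $M\otimes I+I\otimes M$. So $g(Mx,x;w,w)=g(x,x;Mw,w)$, which by (\ref{Zsym}) reads
\begin{equation}\label{key}
\<Mx,Z(x,w)w\>=\<Mw,Z(x,w)x\>.
\end{equation}

Let $J$ be the span of the vectors $Z_1\cdots Z_r[Z,Z']y$. Here $r\geq0$, $y\in E$, and all the operators are of the form $Z(v,z)$ with $v,z\in E$. Then $H_1=J^\perp$ is the largest closed subspace that is invariant under all the $Z(v,z)$ and on which they commute.

\st{Step 1: either $H_1=\{0\}$ or $G$ is scalar.} Put $R(v,w)=[Z(v,w),M]$, a skew-adjoint operator. By (\ref{key}), $\<R(x,w)x,w\>=0$. Replacing $x$ by $x+w$ gives $R(w,w)w=0$. By polarization,
$$R(w,w)v=-2R(v,w)w.$$
Let $N$ be a closed subspace invariant under all the $Z$, and let $w\in N$ and $v\perp N$. Then $Z(v,w)=0$ by (\ref{Zsym}). So $R(w,w)$ vanishes on $N^\perp$ and, being skew-adjoint, has its range in $N$.

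Now let $w\in H_1$, and let $P$ be a spectral projection of the restriction of $Z(w,w)$ to $H_1$. Apply the last remark to $PH_1$ and to its complement in $H_1$. It shows that
$$R(w,w)=R(Pw,Pw)+R(w-Pw,w-Pw),$$
and that this operator commutes with $P$. It also vanishes on $H_1^\perp$. Hence it commutes with $Z=Z(w,w)$. But then $e^{itZ}Me^{-itZ}=M+itR(w,w)$. The left side is bounded in $t$, so $R(w,w)=0$.

For $w\perp H_1$ the operator $R(w,w)$ vanishes on $H_1$, and the mixed terms are zero. Thus $ZMx=MZx$ for all $x\in H_1$ and all $Z$. The closure of $MH_1$ is then invariant and the $Z$ commute on it, so $MH_1\subset H_1$.

By Lemma 3.3, $H_1$ is a block, hence equal to $\{0\}$ or $H$. If $H_1=H$, the spectral projections of each $Z(v,z)$ commute with all $V_\theta$, so $Z(v,z)$ is scalar. By (\ref{Zsym}) it is a fixed multiple of $\<v,z\>I$, and $G$ is scalar.

\st{Step 2: a symmetry of $F$.} Since
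$$\log V_{th}=2t\,\LL(h)+t^2\big(\tfrac12C(h)-2\LL(h)^2\big)+\cdots,$$
the relation (\ref{key}) holds with $M$ replaced by either of these two coefficients. The first gives $\LL(x)Z(x,w)w=\LL(w)Z(x,w)x$ for $x,w\in E$. Take the scalar product of this equality with $h\circ h$, and subtract it from the relation given by the second coefficient. For arguments in $E$, put
$$\Omega(h,k;u,w;v,z)=F(h,k,u,Z(v,z)w)-F(h,k,w,Z(v,z)u).$$
We have just obtained $\Omega(h,k;u,w;u,w)=0$. Replacing $u$ by $u+w$ yields
\begin{equation}\label{om}
\Omega(h,k;u,y;y,y)=0.
\end{equation}
Since $F$ is symmetric, the cyclic sum of $\Omega$ over $(k,u,w)$ vanishes. With (\ref{om}) this gives $\Omega(h,y;u,w;y,y)=0$. Differentiate in $y$ along $x$, and then take $h=x$:
$$\Omega(x,x;u,w;y,y)=-2\,\Omega(x,y;u,w;x,y).$$
The right side is symmetric in $x$ and $y$. Hence $\Omega(x,x;u,x;y,y)=\Omega(y,y;u,x;x,x)$, which is zero by (\ref{om}).

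So $F(x,x,u,Zx)=F(x,x,x,Zu)$ for $Z=Z(v,z)$ with $v,z\in E$. The derivative of $F(x,x,x,Zx)$ along $u$ is therefore $4F(x,x,x,Zu)$. It follows that
\begin{equation}\label{cen}
F(x_1,x_2,x_3,Zx_4)\ \text{ is totally symmetric on }E.
\end{equation}

\st{Step 3: if $H_1=\{0\}$ then $F=0$.} Let $x,v,z\in E$ and $A=G(x\odot v)$. We have
$$\lambda\,(Az)(X)=\E(A(X,Y)z(Y)|X).$$
By (A2) there are finite tensors $A_n$ with $A_n(X,Y)\to A(X,Y)$ in all $L^q$. So $Az\in\overline E$. For even $q$, (\ref{defG}) gives
$$\|(Az)(X)\|_q\leq C_q\|x(X)\|_{2q}\|v(X)\|_{2q}\|z\|.$$
Since $Z(v,z)x=G(x\odot v)z+G(x\odot z)v-G(v\odot z)x$, the operator $Z(v,z)$ maps $\overline E$ continuously into itself. Therefore (\ref{cen}) holds on $\overline E$, where a factor $Z$ can now be moved from any argument of $F$ to any other. In particular
$$F(h,k,u,ZZ'w)=F(Zh,Z'k,u,w)=F(h,k,u,Z'Zw).$$
Moving $Z_1,\ldots,Z_r$ in the same way, we see that $F(h,k,u,\cdot)$ vanishes on $J$. For $h,k,u\in E$ this linear form is continuous on $H$. If $H_1=\{0\}$, then $J$ is dense and $F=0$. \hfill$\square$

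\section{The case $F=0$: the Jordan algebra}
\textbf{Theorem 6.1} \emph{Assume (A0)--(A2) and irreducibility. If $G$ is not scalar, the pair is of type (W1) or (W2).}

\hd{Proof.} Note that $\dim H>1$. A small tilt changes neither $G$ nor the irreducibility, because the density of a tilt factorizes over blocks. So Theorem 5.1 gives $F=0$ under every small tilt.

In this section we write $xy$ for $x\circ y$. Powers, Peirce decompositions and the quadratic map $\mathbb P(x)=2\LL(x)^2-\LL(x^2)$ will be used only through identities valid in every real Jordan algebra (Jacobson (1968)).

\st{Step 1: the Jordan identity.} Let $\mathcal B$ be the set of $x\in H$ for which the form $\<x,uv\>$ on $E\times E$ is given by a bounded operator $\LL(x)$. Testing against $E$ shows that $\LL(x)y=\LL(y)x$ on $\mathcal B$. This extends the product, and $\<xy,z\>$ is totally symmetric on $\mathcal B$. We have $E\subset\mathcal B$. The equation $F=0$ says that, for $u\in E$, $u^2\in\mathcal B$ and $\frac12C(u)=\LL(u^2)+2\LL(u)^2$.

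Under $P_\theta$ the scalar product is $\<V_\theta\cdot,\cdot\>$ and $\LL(u)=\frac12V_\theta^{-1}\partial_uV_\theta$. Differentiating in $\theta$ along $w\in E$ and using $F=0$, we get at every small $\theta$
\begin{equation}\label{der}
\partial_w\<x,y\>=2\<wx,y\>,\qquad\partial_w\LL(u)=\LL(uw)+[\LL(u),\LL(w)].
\end{equation}
Hence, for arguments in $E$,
$$\partial_y\<uv,wz\>=\<(uy)v+(vy)u,wz\>+\<uv,(wy)z+(zy)w\>.$$
Given $x_1,\ldots,x_5$, let $\tau_i$ be the sum of $\<x_i(x_jx_k),x_lx_m\>$ over the three pairings of the four other indices. Differentiating $F(x_1,\ldots,x_4)=0$ along $x_5$ gives
$$\kappa_5(x_1,\ldots,x_5)=2(\tau_1+\tau_2+\tau_3+\tau_4).$$
Since $\kappa_5$ is symmetric, $\tau_1=\cdots=\tau_5$ on $E$.

If four of the arguments and their pairwise products are in $\mathcal B$, each $\tau_i$ is continuous in the remaining argument. Suppose that all products of at most $n$ elements of $E$ are in $\mathcal B$; this is true for $n=2$. Let $x,y,z$ be products of total degree $n+1$, and let $u,v\in E$. Approximating $x,y,z$ by elements of $E$, one at a time, extends the equality of the $\tau_i$ to $(x,y,z,u,v)$. The equality of the two sums attached to $z$ and to $v$ says that $(xy)z\in\mathcal B$, with
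$$\LL((xy)z)=\LL(xy)\LL(z)+\LL(xz)\LL(y)+\LL(yz)\LL(x)-\LL(x)\LL(z)\LL(y)-\LL(y)\LL(z)\LL(x).$$
By induction, $E$ generates an algebra contained in $\mathcal B$.

By Zorn's lemma, choose a maximal algebra $\mathcal A$ with $E\subset\mathcal A\subset\mathcal B$. The $\tau_i$ are equal on $\mathcal A$ by continuity. For the arguments $(x,x,x,u,v)$ this gives $[\LL(x),\LL(x^2)]=0$. So $\mathcal A$ is a Jordan algebra.

\st{Step 2: the law.} Step 1 applies under every small tilt. For $u\in E$, formula (\ref{der}) and the associativity of powers give $\partial_uu^k=(k-1)u^{k+1}$ by induction. A second induction gives $\kappa_k(u,\ldots,u)=(k-1)!\,\<u^{k-1},u\>$ for $k\geq2$. By analytic continuation, for $x\in E$,
\begin{equation}\label{law}
\E e^{ix(X)}=\exp\<\rho(\LL(x))x,x\>,\qquad\rho(s)=-\frac{\log(1-is)+is}{s^2}.
\end{equation}
Let $x\in\mathcal B$, and let $u_n\to x$ with $u_n\in E$. For $v\in E$ we have $\LL(u_n)v=\LL(v)u_n\to\LL(x)v$. So $\LL(u_n)\to\LL(x)$ in the strong resolvent sense. As $\rho$ is bounded and continuous, $\rho(\LL(u_n))\to\rho(\LL(x))$ strongly (Reed and Simon (1980), Th.~VIII.20 and VIII.25). Thus (\ref{law}) holds on $\mathcal B$. It has two consequences.
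\begin{itemize}
\item[(a)] $\mathcal A$ is not the orthogonal sum of two non zero ideals. Otherwise (\ref{law}) would factorize, contrary to irreducibility.
\item[(b)] Let $V\subset\mathcal A$ be a finite dimensional simple Euclidean subalgebra. On $V$ we have $\<x,y\>=p\tr(xy)$, where $p=\|e\|^2$ for any primitive idempotent $e$ of $V$ (F.-K., Prop.~III.4.1). Then (\ref{law}) reads $\E e^{x(X)}=e^{-p\tr x}\det(1-x)^{-p}$ for $x\in V$ near $0$. So $X$ restricted to $V$ is a centred Wishart variable, and $p$ satisfies (\ref{gin}). The same holds for $Y$, with $\lambda p$ in place of $p$.
\end{itemize}

\st{Step 3: idempotents.} For $x\in\mathcal A$ let $r=\limsup\|x^k\|^{1/k}$. Clearly $r\leq\|\LL(x)\|$; we claim that equality holds. Adjoin a unit and put $w_k=(1+tx)^k-1$. For $v\in\mathcal A$,
$$\<\mathbb P(1+tx)^kv,v\>=\<\mathbb P(1+w_k)v,v\>=\|v\|^2+\<2w_k-w_k^2,v^2\>+2\|\LL(v)w_k\|^2.$$
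Since $w_k^2=w_{2k}-2w_k$, this is $O((1+|t|r')^{2k})$ for every $r'>r$. As $\mathcal A$ is dense, the spectral theorem gives $\|\mathbb P(1+tx)\|\leq(1+|t|r)^2$. Letting $t\to0$ from both sides proves the claim.

For a polynomial $f$ with $f(0)=0$ we have $f(x)^k=f(\LL(x))^{k-1}f(x)$. By the claim,
$$\|\LL(f(x))\|\leq\|f(\LL(x))\|.$$
In particular $\|\LL(x^2)\|\leq\|\LL(x)\|^2$. So the limits in $H$ of sequences $x_n\in\mathcal A$ with $\sup\|\LL(x_n)\|<\infty$ form an algebra contained in $\mathcal B$. By maximality it equals $\mathcal A$.

By bounded polynomial approximation, $h(\LL(x))x$ is thus in $\mathcal A$ for every bounded Borel function $h$. The product of the elements given by $h_1$ and $h_2$ is the one given by $sh_1(s)h_2(s)$. For $h=1_{\{0\}}$ we get an element $x_0$ with $x_0^2=0$. Then $\LL(x_0)=0$ by the claim, and $x_0=0$ by (a). For a bounded Borel $f$ vanishing near $0$, write $f(x)$ for the element given by $h(s)=f(s)/s$. If $B$ is a Borel set away from $0$, then $1_B(x)$ is an idempotent, and $x$ lies in the closed span of these idempotents.

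\st{Step 4: the product is continuous.} Let $e\neq0$ be an idempotent of $\mathcal A$ that is not a unit. By (a) and the Peirce decomposition, there is $x\neq0$ in $\mathcal A$ with $ex=x/2$. The odd powers of $x$ satisfy the same equation. So does $w=f(x)$ for $f(s)=\mathrm{sign}(s)1_{|s|>\varepsilon}$. Moreover $w^3=w$, and $w\neq0$ for small $\varepsilon$.

The idempotent $w^2$ is the sum of the orthogonal idempotents $e'=ew^2$ and $e''=w^2-e'$. The Jordan identity gives $e'w=w^2(ew)=w/2$. So $e',e'',w$ span a copy of the real symmetric $(2,2)$ matrices. By (b),
$$\|e\|^2\geq\|e'\|^2\geq1/2.$$
If $\mathcal A$ has a unit, the bound holds for it too: since $\dim H>1$, it dominates another non zero idempotent.

Now let $x\in\mathcal A$ and $0<t<\|\LL(x)\|$. By the claim of Step 3, the idempotent $1_{|s|>t}(x)$ is not zero. Its norm is at most $\|x\|/t$. Therefore $\|\LL(x)\|\leq\sqrt2\,\|x\|$, and so $\mathcal A=H$.

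\st{Step 5: the structure of $H$.} By Step 4, each non zero idempotent dominates a primitive one. Let $(e_i)$ be a maximal family of orthogonal primitive idempotents. It is finite or countable. The operators $\LL(e_i)$ commute, have spectrum in $\{0,\frac12,1\}$ and have sum at most $I$. So $H$ is the orthogonal sum of the Peirce spaces $H_{ii}$, $H_{ij}$, $H_{i0}$ and $H_{00}$.

By Step 3, $H_{ii}=\R e_i$. The subalgebra $H_{00}$ has no non zero idempotent, so it vanishes. If $x\in H_{i0}$, it follows that $x^2=\beta e_i$. Comparing $(x^2)^2=\beta^2e_i$ with $x(xx^2)=\beta^2e_i/2$ gives $\beta=0$. Hence $\|x\|^2=2\<e_i,x^2\>=0$, and $H_{i0}=\{0\}$.

A subspace of $H_{ij}$ of finite dimension $d\geq1$ spans, together with $e_i$ and $e_j$, a simple algebra of rank two with Peirce constant $d$. By (b), $d\leq2\|e_i\|^2$. Thus $V_n=\bigoplus_{i\leq j\leq n}H_{ij}$ is a finite dimensional Euclidean Jordan algebra. In it, $H_{ij}\neq\{0\}$ exactly when $e_i$ and $e_j$ lie in the same simple ideal (F.-K., Section IV.2). This is an equivalence relation on the indices, and by (a) it has a single class. So every $V_n$ is simple.

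If the family $(e_i)$ is finite, (b) gives (W1). Otherwise, for $n\geq4$, $V_n$ is the algebra of Hermitian $(n,n)$ matrices over a field $\R$, $\mathbb C$ or $\mathbb H$ of dimension $d=\dim H_{12}$ (F.-K., Chapter V). The automorphisms of this algebra are unitary conjugations, possibly composed with transposition in the complex case. They extend from order $n$ to order $n+1$. The identifications can therefore be chosen so that $V_n$ is the upper left corner of $V_{n+1}$.

By (b), all the corners of $X$ and $Y$ are centred Wishart matrices, with shapes $p$ and $\lambda p$ that do not depend on $n$. Since (\ref{gin}) holds for every rank, $p=Nd/2$ and $\lambda p=N'd/2$ with integers $N$ and $N'$. This is (W2). \hfill$\square$

\section{The case of a scalar $G$: the jumps}
\textbf{Theorem 7.1} \emph{Assume (A0)--(A2). If $G$ is scalar, the pair is a jump pair, up to additive constants. Every $[u]$ is a quadratic statistic of $S$, formula (\ref{cv}) holds, and $S$ determines the non zero jumps.}

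\hd{Proof.} The idea is to introduce the sums $\sum f(\xi_i)$ as formal variables, before the jumps are known to exist. We then approximate them by true polynomials in $S$, which provides the positivity needed to construct the jumps.

\st{Step 1: the quadratic variation.} Let $G=gI$. By Lemma 3.2, $k=a(1-a)-g$ is not zero. Put $c=g/k$ and
$$\Delta=\big(\Gamma(u,v)-g\,u(S)v(S)\big)/k.$$
This is a quadratic statistic with zero quadratic part. By (\ref{mean}) and the equivalence of the $L^q$ norms, $W=S$ has the following property, where $W'$ denotes an independent copy of $W$.
\begin{itemize}
\item[$(*)$] For $u,v\in E$ there are polynomials $s_n(x)=A_n(x,x)+\ell_n(x)$, with $\ell_n$ affine, such that $s_n(W)\to\Delta$ and $A_n(W,W')\to0$ in all $L^q$, and
$$\E_\theta\Delta=\Cov_\theta(u(W),v(W))-c\,\E_\theta u(W)\,\E_\theta v(W).$$
\end{itemize}
Property $(*)$ also holds for $W=X$, with $c/a$ in place of $c$. Indeed, $\E(s_n(S)|X)$ is $s_n(X)$ plus a constant, and the tilted means and covariances of $X$ are $a$ times those of $S$. Likewise it holds for $Y$, with $c/(1-a)$.

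Let now $W$ satisfy $(*)$. Adjoin to it a coordinate $x_0$ equal to $1$, so that each $\ell_n$ becomes linear. Property $(*)$ persists, with $s_n=-cv$ when $u=x_0$.

Let $L$ be the Laplace transform of $W$. Put $\psi=(1-L^{-c})/c$, or $\psi=\log L$ if $c=0$. For an analytic function such as $\psi$ and a polynomial $f$, write $\psi[f]=(f(\partial)\psi)(0)$. Let $W_1,W_2,\ldots$ be independent copies of $W$. Since $\psi$ is a power series in $L-1$, there are constants $\beta_{jm}$ such that
\begin{equation}\label{comb}
\psi[f]=\sum_{j=0}^m\beta_{jm}\,\E f(W_1+\cdots+W_j)\qquad(\deg f\leq m).
\end{equation}
The tilted mean of $W$ is $\mu=L^c\psi'$, and its tilted covariance is $L^c\psi''+c\,\mu\otimes\mu$. Hence
$$\E_\theta s_n(W)=L^c\,s_n(\partial)\psi+(1+c)A_n(\mu,\mu).$$
By $(*)$, $s_n(\partial)\psi\to(uv)(\partial)\psi$ uniformly for small complex $\theta$. Therefore
\begin{equation}\label{weak}
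\psi[s_nf]\to\psi[uvf]\quad\text{for every polynomial }f.
\end{equation}

\st{Step 2: the formal sums over jumps.} Consider the commutative algebra generated by symbols $I(f)$, linear in $f$, where $f$ runs over the polynomials without constant term. Define a linear form $\M$ on it by $\M(1)=1$ and
\begin{equation}\label{mom}
\M\big(I(f_1)\cdots I(f_m)\big)=\sum_\pi\ \prod_{j=0}^{|\pi|-1}(1+jc)\ \prod_{B\in\pi}\psi\Big[\prod_{i\in B}f_i\Big],
\end{equation}
where $\pi$ runs over the partitions of $\{1,\ldots,m\}$. If the $f_i$ are linear, this equals $\E f_1(W)\cdots f_m(W)$ by the formula of Fa\`a di Bruno.

For each monomial $f$ of degree $\geq2$, fix a factorization $f=uvw$ in which $u$ and $v$ are coordinates. Using the polynomials $s_n$ attached to $(u,v)$, put
$$I_n(f)=\sum_{i,j}A_n^{ij}\,I(x_iw)I(x_j)+I(\ell_nw).$$
This involves only symbols of degree less than that of $f$. We claim that, for every $\Phi$ in the algebra,
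\begin{equation}\label{conv}
\M\big(\Phi\,I_n(f_1)\cdots I_n(f_m)\big)\to\M\big(\Phi\,I(f_1)\cdots I(f_m)\big).
\end{equation}

Expand the left side by (\ref{mom}), giving each block of $\pi$ its own variable. The two symbols $I(x_iw)$ and $I(x_j)$ may fall in different blocks, with variables $x$ and $x'$. They then contribute $A_n(x,x')w(x)$. Or they fall in the same block. Then, together with the term $I(\ell_nw)$, they contribute $s_n(x)w(x)$.

By (\ref{comb}), each term of the expansion is a fixed linear combination of expectations, in which the variables of the blocks are independent sums of copies of $W$. On such sums, $A_n(x,x')$ tends to $0$ in all $L^q$. Also
$$s_n(W_1+\cdots+W_j)=\sum_is_n(W_i)+2\sum_{i<l}A_n(W_i,W_l)$$
converges in all $L^q$. By H\"older's inequality, every term containing a factor $A_n(x,x')$ tends to $0$. The other terms converge even if each factor $s_n$ is given its own index. Their limit can thus be computed one index at a time, by (\ref{weak}). This proves (\ref{conv}).

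Take any $\Phi$ involving symbols of degree $\geq2$, and let $\Phi_n$ be obtained by replacing its symbols of highest degree by the $I_n(f)$. By (\ref{conv}),
$$\M(\Phi_n^2)\to\M(\Phi^2),\qquad\M((\Phi_n-\Phi)^2)\to0.$$
Induction on the degree now gives two facts.
\begin{itemize}
\item[(a)] $\M(\Phi^2)\geq0$ for all $\Phi$.
\item[(b)] For the seminorm $\M(\Phi^2)^{1/2}$, every $\Phi$ is a limit of polynomials in the symbols of degree one.
\end{itemize}
Applying (a) to $I(f)-\psi[f]$ gives $\psi[f^2]+c\,\psi[f]^2\geq0$ whenever $f(0)=0$. For $c\neq0$ and $\varphi=L^{-c}$, this becomes
\begin{equation}\label{pos}
c\,\big(\varphi[f^2]-\varphi[f]^2\big)\leq0\quad\text{for all real polynomials }f.
\end{equation}
We now drop the coordinate $x_0$, and take $W=S$ unless otherwise stated.

\st{Step 3: the laws for $c\leq0$.} We use two classical facts, for functions analytic near $0$ on each finite dimensional subspace of $E$. First, if $\chi[f^2]\geq0$ for all $f$, then $\chi$ is the Laplace transform of a finite measure on $\R^T$. This follows from the solution of the moment problem under Carleman's condition (Nussbaum (1965)) and from Kolmogorov's extension theorem. Second, if $\chi(0)=0$ and $\chi[f^2]\geq0$ whenever $f(0)=0$, then $\chi$ is the exponent of a L\'evy process. Indeed, the first fact applies to each $e^{t\chi}$, $t>0$, by Schur's product theorem.

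For $c=0$ the second fact gives (J1). For $c<0$ the first shows that $\varphi$ is the Laplace transform of a probability, and $L_X=\varphi^N$ with $N=-a/c$. It remains to see that $N$ is an integer.

Apply Step 2 to $W=X$. Formula (\ref{mom}) becomes
$$\sum_\pi N(N-1)\cdots(N-|\pi|+1)\prod_{B\in\pi}\varphi\Big[\prod_{i\in B}f_i\Big].$$
For fixed $\varphi$ this is a polynomial in $N$. At integers it gives the moments of the sums $\sum_{i\leq N}f(\xi_i)$ over an iid sample. Take $u\in E$ with $\|u\|\neq0$, so that $\varphi[u]=0<\varphi[u^2]$. Let $\Phi$ be Newton's expression of the $m$-th elementary symmetric function in terms of the power sums $I(u),\ldots,I(u^m)$. Then
$$\M(\Phi^2)=\binom Nm\varphi[u^2]^m$$
for integer $N$, and hence for all $N$. By (a) this is nonnegative for every $m$, which forces $N$ to be an integer. The same argument applies to $Y$, and we obtain (J2).

\st{Step 4: the laws for $c>0$.} On complex polynomials put $(f,h)=\varphi[f\bar h]$. Then $(1,1)=1$, and by (\ref{pos}) the form is nonpositive on the orthogonal of $1$. Taking the quotient and the completion for the squared norm $2|\varphi[f]|^2-(f,f)$ gives a Pontryagin space $\Pi$ with one positive square. We need two results on such spaces.
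\begin{itemize}
\item An isometry with dense domain and dense range extends to a bounded unitary operator (Iohvidov, Krein and Langer (1982)).
\item Any commuting family of unitary operators has a common eigenvector $e$ with $(e,e)\geq0$ (Naimark (1963)).
\end{itemize}

Let $O$ be the convex, balanced and absorbing set of complex $\theta$ with $\E e^{8|\theta(S)|}<2$. On $8O$ we have $|L-1|<1$. By Cauchy's inequalities, for $\theta,\theta'\in2O$ the series $fe^\theta$ converges in $\Pi$, and
$$(fe^\theta,he^{\theta'})=((f\bar h)(\partial)\varphi)(\theta+\bar\theta').$$
For real $s\in O$, the map $U_s:fe^\theta\mapsto fe^{\theta+is}$, with $\theta\in O$, is thus isometric. Its domain and its range contain the polynomials. So the $U_s$ extend to unitary operators, and they commute.

Let $e$ be the vector given by Naimark's theorem. The orthogonal of a positive vector is negative definite. So we may normalize $(1,e)=1$, and we have $(f,f)\leq0$ whenever $(f,e)=0$. Since $e$ is an eigenvector,
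$$(fe^{is},e)=(e^{is},e)(f,e).$$
Differentiating at $s=0$ shows that $f\mapsto(f,e)$ is multiplicative. Hence $(f,e)=f(z)$ for some $z=x+iy\in\mathbb C^T$.

If $y=0$, then $\varphi[f^2]\leq0$ whenever $f(x)=0$. So $\chi(\theta)=1-e^{-\theta(x)}\varphi(\theta)$ is the exponent of a L\'evy process. Up to a translation $L_S=(1-\chi)^{-1/c}$, which is (J3).

If $y\neq0$, the eigenvalue of $U_s$ at $e$ has modulus $e^{s(y)}$, so $(e,e)=0$. The conjugate vector $\bar e$ represents evaluation at $\bar z$. It is also isotropic, and it is not proportional to $e$. As $\Pi$ has only one positive square, $\delta=(\bar e,e)$ is not zero and the orthogonal of $\{e,\bar e\}$ is negative definite. Projecting a real polynomial $f$ on the span of $e$ and $\bar e$ gives
$$\varphi[f^2]\leq2\,\mathrm{Re}\big(f(z)^2/\delta\big).$$
By the first fact of Step 3, $2\,\mathrm{Re}(e^{\theta(z)}/\delta)-\varphi(\theta)$ is the Laplace transform of a finite measure. After a translation this is (J4).

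\st{Step 5: the sum determines the jumps.} Realize the translated pair as in its definition, with its jumps. A translation is a linear change of the coordinates of $(S,1)$, so Step 2 applies to the translated $S$.

Let $f$ have no constant term, and let $f_1$ and $f_2$ be its parts of degree one and two. Extend $u^2\mapsto[u]$ linearly to a map $f_2\mapsto\Delta(f_2)$ on quadratic forms. Define random variables by
\begin{align*}
I(f)&=f_1(S)+\Delta(f_2)+\textstyle\sum_i(f-f_1-f_2)(\xi_i)&&\text{in (J1), (J2) and (J3)},\\
I(f)&=\textstyle\sum_if(\xi_i)+(\eta+\eta')\,\mathrm{Im}f(iy)-(p+p'+N+N')\,\mathrm{Re}f(iy)&&\text{in (J4)}.
\end{align*}
In all four cases $I(u)=u(S)$ and $I(u^2)=[u]$.

The joint moments of these variables are given by (\ref{mom}). Indeed, as a formal series, $\E e^{I(f)}$ equals $\exp\psi[e^f]$ in (J1) and $(1-c\,\psi[e^f])^{-1/c}$ in the other cases. This is the L\'evy--Khintchine formula for (J1), and independence for (J2). For (J3) one conditions on $\gamma+\gamma'$, and for (J4) on $N+N'$.

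So the seminorm in (b) is the true $L^2$ norm, and every $I(f)$ is a function of $S$. For $f=u^2$ the approximations $I_n$ of Step 2 are linear combinations of the $s_n(S)$, which converge in all $L^q$. Hence $[u]$ is a quadratic statistic of $S$. Formula (\ref{cv}) then follows as in the converse part of Theorem 3.1.

Finally, for a coordinate $u$ put $h=u^4(u^2+u(y)^2)$, with $y=0$ outside (J4). For every polynomial $f$,
$$I(hf)=\sum_ih(\xi_i)f(\xi_i).$$
These are the moments of the finite random measure $\sum_ih(\xi_i)\delta_{\xi_i}$. Each coordinate is almost surely bounded on its support, so the moments determine it. Thus $S$ determines the jumps with $u(\xi_i)\neq0$, together with their multiplicities. Letting $u$ run over the coordinates gives all the non zero jumps. \hfill$\square$

\section{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item \textsc{Casalis, M.} (1991) `Les familles exponentielles \`a variance quadratique homog\`ene sont des lois de Wishart sur un c\^one sym\'etrique.' \textit{C. R. Acad. Sci. Paris S\'er. I Math.} \textbf{312}, 537--540.
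\item \textsc{Casalis, M.} (1996) `The $2d+4$ simple quadratic natural exponential families on $\R^d$.' \textit{Ann. Statist.} \textbf{24}, 1828--1854.
\item \textsc{Catrina, F., Derdzinski, A. and Stan, A. I.} (2026) `Explicit descriptions of all 1-Meixner random vectors.' arXiv:2610.15226.
\item \textsc{Chu, C.-H.} (2017) `Infinite dimensional Jordan algebras and symmetric cones.' \textit{J. Algebra} \textbf{491}, 357--371.
\item \textsc{Faraut, J. and Kor\'anyi, A.} (1994) \textit{Analysis on Symmetric Cones.} Oxford University Press.
\item \textsc{Harrison, D. K.} (1975) `A Grothendieck ring of higher degree forms.' \textit{J. Algebra} \textbf{35}, 123--138.
\item \textsc{Hildebrand, R.} (2013) `Hessian potentials with parallel derivatives.' arXiv:1303.7366.
\item \textsc{Iohvidov, I. S., Krein, M. G. and Langer, H.} (1982) \textit{Introduction to the Spectral Theory of Operators in Spaces with an Indefinite Metric.} Akademie-Verlag, Berlin.
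\item \textsc{Jacobson, N.} (1968) \textit{Structure and Representations of Jordan Algebras.} Amer. Math. Soc., Providence.
\item \textsc{Kobayashi, S. and Nagano, T.} (1965) `On filtered Lie algebras and geometric structures II.' \textit{J. Math. Mech.} \textbf{14}, 513--521.
\item \textsc{Laha, R. G. and Lukacs, E.} (1960) `On a problem connected with quadratic regression.' \textit{Biometrika} \textbf{47}, 335--343.
\item \textsc{Letac, G.} (1989) `Le probl\`eme de la classification des familles exponentielles naturelles de $\R^d$ ayant une fonction variance quadratique.' \textit{Lecture Notes in Math.} \textbf{1379}, 192--216.
\item \textsc{Letac, G. and Massam, H.} (1998) `Quadratic and inverse regressions for Wishart distributions.' \textit{Ann. Statist.} \textbf{26}, 573--595.
\item \textsc{Letac, G. and Weso{\l}owski, J.} (2011) `Why Jordan algebras are natural in statistics: quadratic regression implies Wishart distributions.' \textit{Bull. Soc. Math. France} \textbf{139}, 129--144. arXiv:1004.3148.
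\item \textsc{Lytvynov, E.} (2003) `Polynomials of Meixner's type in infinite dimensions: Jacobi fields and orthogonality measures.' \textit{J. Funct. Anal.} \textbf{200}, 118--149.
\item \textsc{Morris, C. N.} (1982) `Natural exponential families with quadratic variance functions.' \textit{Ann. Statist.} \textbf{10}, 65--80.
\item \textsc{Naimark, M. A.} (1963) `On commuting unitary operators in spaces with indefinite metric.' \textit{Acta Sci. Math. (Szeged)} \textbf{24}, 177--189.
\item \textsc{Nomura, T.} (1994) `Grassmann manifold of a JH-algebra.' \textit{Ann. Global Anal. Geom.} \textbf{12}, 237--260.
\item \textsc{Nussbaum, A. E.} (1965) `Quasi-analytic vectors.' \textit{Ark. Mat.} \textbf{6}, 179--191.
\item \textsc{Reed, M. and Simon, B.} (1980) \textit{Methods of Modern Mathematical Physics I.} Academic Press, New York.
\item \textsc{Rota, G.-C. and Wallstrom, T. C.} (1997) `Stochastic integrals: a combinatorial approach.' \textit{Ann. Probab.} \textbf{25}, 1257--1283.
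\item \textsc{Sakamoto, H.} (2026) `Hessian manifolds of positive constant Hessian sectional curvature.' arXiv:2610.01737.
\item \textsc{Weso{\l}owski, J.} (1993) `Stochastic processes with linear conditional expectation and quadratic conditional variance.' \textit{Probab. Math. Statist.} \textbf{14}, 33--44.
\end{list}

\end{document}
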